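\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Age-Optimal Storage Over an Erasure Channel for Bernoulli Packet Arrivals With an Arbitrary Buffer Lifetime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a base station (BS) which receives Bernoulli update packets, sends them to a user over an i.i.d.\ erasure channel with feedback, and pays a fixed cost for each packet it writes into a one-packet buffer. A stored packet survives for $L$ slots unless it is overwritten. Banerjee, Ulukus and Ephremides treated $L=1$ with linear age and left $L=\infty$ open. For every $L$, and every nonnegative nondecreasing age penalty whose mean is finite without storage, we prove that a switching policy in the age of the user and the age of the buffer is optimal. For $L=\infty$ only the age of the buffer matters, and we find its optimal threshold explicitly. For linear age, we also give an explicit threshold for $L=1$, an exact algorithm for every finite $L$, and bounds on the optimal cost which are within a factor of $8$ for all parameters.
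\end{abstract}

\section{Introduction}
We study a slotted system in which update packets reach a BS at random times and are forwarded to a user over an erasure channel. Freshness is measured by the age of information \cite{survey}. An erased packet can be sent again only if the BS has paid to store it. This problem was introduced by Banerjee, Ulukus and Ephremides \cite{BUE}, who assume that a stored packet is dropped after one slot and show that a threshold on the age of the user is optimal. They propose, as an extension, the case where a packet stays in the buffer until a fresher one replaces it.

Related papers put a price on other resources. When packets are generated at will and never expire, optimal policies are known for limited sampling \cite{BUequi} and for jointly limited sampling and transmission \cite{Gong,BUtrade}. Explicit indices are known for costly transmissions without a buffer \cite{Hsu,TM,NM}, and an explicit threshold is known for costly memory reads \cite{Ramani}. A policy which is monotone in two ages is obtained in \cite{BUEre}, where storage is free and retransmissions are more reliable than first attempts. To our knowledge, the problem of \cite{BUE} has not been solved for any lifetime longer than one slot.

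In this paper, we allow any lifetime $L\in\{1,2,\ldots,\infty\}$ and any nonnegative nondecreasing age penalty with a finite mean in the absence of storage. Our main result, Theorem~\ref{th:main}, shows that an optimal policy is monotone in both the age of the user and the age of the buffer. The difficult case is $1<L<\infty$. A system with an older buffer stores sooner and then has the fresher buffer, so two systems with common arrivals do not stay ordered. We instead couple their waiting times between successive stores.

We then solve the case $L=\infty$ explicitly (Theorem~\ref{th:inf}). Here the age of the user drops out of the decision; the same kind of separation appears for generate-at-will sources in \cite[Thms.~5 and 6]{BUtrade}. For linear age, we replace the search in \cite{BUE} by an explicit rule (Theorem~\ref{th:one}), compute the optimal policy for every finite $L$, and find the order of the optimal cost (Theorem~\ref{th:order}). The last result shows that one-slot storage, and thresholds on the age of the user alone, can each lose an unbounded factor.

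\section{System Model and Problem Formulation}
In each slot $t\geq1$, a fresh packet arrives with probability $p$ and the channel is ON with probability $q$, where $0<p,q<1$. All these events are independent. A transmission succeeds if and only if the slot is ON, and the BS learns the outcome before the next slot.

A fresh packet is transmitted in its arrival slot. Before learning the outcome, the BS may store it at cost $c>0$, overwriting the buffer. We write $a(t)=1$ if it does so, and $a(t)=0$ otherwise. A packet stored in slot $t$ is available in slots $t+1,\ldots,t+L$. It is transmitted in those slots which have no arrival, until it is delivered or overwritten.

Let $v(t)$ be $t$ minus the arrival time of the freshest packet delivered before slot $t$, with $v(1)=1$. We use the notation
\begin{align*}
\kappa&=pq, & \alpha&=p(1-q), & \beta&=1-pq,\\
\gamma&=(1-p)q, & \delta&=(1-p)(1-q).
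\end{align*}
The age penalty $f$ is nonnegative and nondecreasing and, as in \cite{NM}, satisfies
\begin{align}\label{eq:growth}
\sum_{v\geq1}\beta^vf(v)<\infty.
\end{align}
This says exactly that the policy which never stores has a finite cost. With $\Pi$ denoting the set of causal, possibly randomized, policies, the problem is
\begin{align}\label{eq:prob}
J_L=\inf_{\pi\in\Pi}\limsup_{T\to\infty}\frac1T\,\E_\pi\sum_{t=1}^T\big[f(v(t))+c\,a(t)\big].
\end{align}
The problem of \cite{BUE} is the case $L=1$, $f(v)=v$.

\section{Algorithm and Analysis}
We begin by writing (\ref{eq:prob}) as a Markov decision process.

\textit{State:} Let $b(t)$, the age of the buffer, be $t$ minus the arrival time of the freshest packet which was either stored or delivered before slot $t$. The state, taken before the arrival is observed, is $S=(v,b)$ with $1\leq b\leq v$. The buffer holds a useful packet if and only if $b<v$ and $b\leq L$.

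\textit{Transition probability:} From $(v,b)$, the next state is
\begin{itemize}
\item $(1,1)$ with probability $\kappa$, which we call a \emph{direct delivery};
\item $(v+1,1)$ or $(v+1,b+1)$ with probability $\alpha$, according to whether or not the arrival is stored;
\item $(v+1,b+1)$ with probability $\delta$;
\item $(v',b+1)$ with probability $\gamma$, where $v'=b+1$ if $b\leq L$ and $v'=v+1$ if $b>L$.
\end{itemize}

\textit{Cost:} Let $H(v,b)$ be the least expected total cost from $(v,b)$ up to and including the slot of the first direct delivery. Never storing gives
\begin{align}\label{eq:Hbound}
0\leq H(v,b)\leq\sum_{n\geq0}\beta^nf(v+n)<\infty.
\end{align}
For total cost problems with nonnegative costs and finitely many actions, value iteration from zero converges to the optimal cost, this cost satisfies the Bellman equation, and any stationary policy attaining the minimum in that equation is optimal \cite[Sec.~7.3]{Puterman}. Here the equation is
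\begin{align}
H(v,b)={}&f(v)+\delta H(v+1,b+1)+\gamma H(v',b+1)\nonumber\\
&+\min\{pc+\alpha H(v+1,1),\,\alpha H(v+1,b+1)\}.\label{eq:bell}
\end{align}
The minimum is attained by the policy $\pi^*$ which stores an arrival if and only if $\Delta(v,b)\geq c$, where
\begin{align}\label{eq:Delta}
\Delta(v,b)=(1-q)\big[H(v+1,b+1)-H(v+1,1)\big].
\end{align}

\begin{theorem}\label{th:exist}
The stationary policy $\pi^*$ is optimal for (\ref{eq:prob}), and $J_L=\kappa H(1,1)$.
\end{theorem}
\begin{proof}
Add $\kappa H(1,1)$ to both sides of (\ref{eq:bell}). Under any causal policy, we get
\begin{align*}
&\kappa H(1,1)+\E H(S(t))\\
&\qquad\leq\E[f(v(t))+c\,a(t)]+\E H(S(t+1)),
\end{align*}
with equality under $\pi^*$. After summing over $t$, it remains to show that $\E H(S(T))=o(T)$. We have $v(T)\leq T$ and $\PP(v(T)=m)\leq\beta^{m-1}$, so (\ref{eq:Hbound}) gives
\[
\E H(S(T))\leq\sum_{j\geq1}\min\{j,T\}\beta^{j-1}f(j).
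\]
This is $o(T)$ by (\ref{eq:growth}) and dominated convergence.
\end{proof}

\textit{Switching policy:} A stationary policy is a switching policy if, whenever it stores an arrival in state $S$, it also does so in every state $S'\geq S$, where the order is componentwise. We show that $\pi^*$ has this property through three lemmas.

\begin{lemma}\label{lem:mono}
$H$ is nondecreasing in the componentwise order, and $H(v,b)=H(v,L+1)$ for $b>L$. Hence $\Delta(v,b)$ is nondecreasing in $b$, and constant for $b\geq L$.
\end{lemma}
\begin{proof}
Every next state in (\ref{eq:bell}) is a nondecreasing function of $(v,b)$; for $v'$, this uses $b\leq v$. Thus value iteration preserves monotonicity. For $b>L$, the right side of (\ref{eq:bell}) involves $b$ only through $H(v+1,b+1)$, so the second property is preserved too.
\end{proof}

Call a slot \emph{idle} if it has no arrival and $b>L$. Let $\sigma$ be the number of slots before the first slot which is ON and not idle. We write $\PP_{v,b}$ for the law under $\pi^*$ from state $(v,b)$, and put $\phi(v)=f(v+1)-f(v)\geq0$.

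\begin{lemma}\label{lem:copy}
For every state $(v,b)$,
\begin{align*}
H(v+1,b)-H(v,b)&\geq\sum_{n\geq0}\phi(v+n)\,\PP_{v+1,b}(\sigma\geq n),\\
H(v+1,b)-H(v,b)&\leq\sum_{n\geq0}\phi(v+n)\,\PP_{v,b}(\sigma\geq n).
\end{align*}
\end{lemma}
\begin{proof}
Run two systems from $(v,b)$ and $(v+1,b)$ with the same arrivals, channel states and storage decisions, and number the slots from $0$. The systems have the same buffer ages and the same $\sigma$. In slot $n\leq\sigma$ their user ages are $v+n$ and $v+n+1$, and after slot $\sigma$ their states coincide. No direct delivery precedes slot $\sigma$, so their costs differ by $\sum_{n=0}^{\sigma}\phi(v+n)$. Taking the decisions of $\pi^*$ in the second system gives the lower bound. Taking those of $\pi^*$ in the first gives the upper bound.
\end{proof}

The next lemma is the main step. If $\pi^*$ is monotone at all larger ages, then starting with an older buffer delays the next success, even though it leads to an earlier store.

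\begin{lemma}\label{lem:couple}
Let $L<\infty$ and $1\leq b\leq\min\{v,L\}$. Suppose that $\Delta(u+1,j)\geq\Delta(u,j)$ for all $u\geq v+1$ and $1\leq j\leq u$. Then, for all $n\geq0$,
\[
\PP_{v+2,b+1}(\sigma\geq n)\geq\PP_{v+1,1}(\sigma\geq n).
\]
\end{lemma}
\begin{proof}
By a \emph{run} we mean the evolution under $\pi^*$ when every slot is OFF. It depends only on the arrivals. The channel has no effect in an idle slot, so the actual system follows the run until slot $\sigma$. Hence
\begin{align}\label{eq:surv}
\PP(\sigma\geq n)=\E\,(1-q)^{n-d_n},
\end{align}
where $d_n$ is the number of idle slots among the first $n$ slots of the run. Let $X$ and $Y$ be the runs from $(v+1,1)$ and $(v+2,b+1)$, respectively. It suffices to couple them so that $d_n^Y\geq d_n^X$.

Label each slot of a run by the age $u$ of the user, and write its state as $(u,u-s)$. The number $s$ changes only at a store, when it becomes the label of that slot. The run $X$ starts at label $v+1$ with $s=v$. The run $Y$ starts at label $v+2$ with $s=v+1-b\leq v$. For $s\geq1$, define
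\[
g(s)=\min\{u\geq\max\{v+1,s+1\}:\Delta(u,u-s)\geq c\},
\]
with $\min\emptyset=\infty$. By the hypothesis and Lemma~\ref{lem:mono}, $\Delta$ is nondecreasing in both arguments for $u\geq v+1$. Therefore $\pi^*$ stores the first arrival whose label is at least $g(s)$, and
\begin{align}\label{eq:g}
g(s)\leq g(s+1)\leq g(s)+1.
\end{align}
The first inequality follows from $\Delta(u,u-s)\geq\Delta(u,u-s-1)$, and the second from $\Delta(u+1,u-s)\geq\Delta(u,u-s)$.

By (\ref{eq:g}), if $g(v)=\infty$ then neither run ever stores, and if $g(v)=v+1$ then both store every arrival. In these two cases, give the runs the same arrival sequence. After any number of slots the buffer of $Y$ is at least as old as that of $X$, so $d_n^Y\geq d_n^X$.

Now let $v+2\leq g(v)<\infty$. Divide each run into phases $i=0,1,\ldots$, each ending with a store. Let $s_i$ be the value of $s$ in phase $i$, and put
\[
o_i=\max\{g(s_i),v+2\},\qquad k_i=o_i-s_i.
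\]
In both runs, phase $i$ ends at the first arrival with label at least $o_i$. Take independent variables $\xi_{i,j}\sim\mathrm{Bernoulli}(p)$ and $G_i$, where $\PP(G_i=m)=p(1-p)^m$ for $m\geq0$. Use these same variables to generate the arrivals of both runs, as follows.
\begin{itemize}
\item A slot with label $s_i+j$, $1\leq j<k_i$, has an arrival if and only if $\xi_{i,j}=1$.
\item Starting from label $o_i$, there are $G_i$ slots without an arrival and then one with an arrival. Thus $s_{i+1}=o_i+G_i$.
\end{itemize}
Since $o_i$ is determined by the earlier phases, each run sees i.i.d.\ Bernoulli$(p)$ arrivals. We have $s_0^Y\leq s_0^X$, and the map $s\mapsto\max\{g(s),v+2\}$ has increments in $\{0,1\}$. By induction on $i$,
\begin{align}\label{eq:order}
s_i^Y\leq s_i^X,\qquad o_i^Y\leq o_i^X,\qquad k_i^Y\geq k_i^X.
\end{align}
The idle slots of phase $i$ have the labels
\begin{align*}
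s_i+j&\quad\text{with } L<j<k_i \text{ and } \xi_{i,j}=0,\\
o_i+m&\quad\text{with } 0\leq m<G_i \text{ and } k_i+m>L.
\end{align*}
None of these labels precedes the start of the run; for $Y$, this is because $b\leq L$ gives $s_0^Y+L+1\geq v+2$. By (\ref{eq:order}), each pair $(i,j)$ or $(i,m)$ which gives an idle slot of $X$ also gives an idle slot of $Y$, with a label that is no larger. This map is injective. The first $n$ slots of $X$ have labels at most $v+n$, and every slot of $Y$ with such a label is among its first $n$ slots. Hence $d_n^Y\geq d_n^X$.
\end{proof}

\begin{theorem}\label{th:main}
Let $1\leq L\leq\infty$, and let $f\geq0$ be nondecreasing and satisfy (\ref{eq:growth}). Then the optimal policy $\pi^*$ is a switching policy.
\begin{enumerate}
\item If $L<\infty$, there are thresholds $\infty\geq\tau_1\geq\cdots\geq\tau_L\geq1$ such that $\pi^*$ stores an arrival if and only if $v\geq\tau_{\min\{b,L\}}$.
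\item If $L=\infty$, there is a threshold $1\leq\tau\leq\infty$ such that $\pi^*$ stores an arrival if and only if $b\geq\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L<\infty$. We claim that
\begin{align}\label{eq:claim}
\Delta(v+1,b)\geq\Delta(v,b),\qquad 1\leq b\leq v.
\end{align}
By Lemma~\ref{lem:mono}, we may take $b\leq L$. First suppose that $f$ is constant on $[K,\infty)$. By Lemma~\ref{lem:copy}, (\ref{eq:claim}) holds with equality for $v\geq K$. We proceed downward in $v$. The two bounds of Lemma~\ref{lem:copy} give
\begin{align*}
&\Delta(v+1,b)-\Delta(v,b)\geq(1-q)\sum_{n\geq0}\phi(v+1+n)\\
&\qquad\qquad\times\big[\PP_{v+2,b+1}(\sigma\geq n)-\PP_{v+1,1}(\sigma\geq n)\big].
\end{align*}
If (\ref{eq:claim}) holds at all larger ages, every term is nonnegative by Lemma~\ref{lem:couple}. This completes the induction.

For general $f$, let $H_K$ correspond to the penalty $f_K(v)=f(\min\{v,K\})$. Since $f-f_K$ is nonnegative and nondecreasing,
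\[
0\leq H(v,b)-H_K(v,b)\leq\sum_{n\geq0}\beta^n(f-f_K)(v+n).
\]
The right side vanishes as $K\to\infty$, so (\ref{eq:claim}) passes to the limit. Together with Lemma~\ref{lem:mono}, it proves the first part with
\begin{align}\label{eq:tau}
\tau_b=\min\{v\geq1:\Delta(v,\min\{b,v\})\geq c\}.
\end{align}

If $L=\infty$, no slot is idle, so $\PP(\sigma\geq n)=(1-q)^n$ from every state. The two bounds of Lemma~\ref{lem:copy} then agree and do not depend on $b$. Thus $\Delta(v,b)$ does not depend on $v$, and Lemma~\ref{lem:mono} gives the second part.
\end{proof}

We next find the thresholds. For $L=\infty$ and $L=1$ we compare the costs of consecutive thresholds, as is done for bufferless models in \cite{Hsu}. Define
\begin{align*}
F(v)&=\sum_{n\geq0}q(1-q)^nf(v+n),\\
\tilde F(v)&=\sum_{n\geq0}p(1-p)^nF(v+n).
\end{align*}
Since $\max\{1-p,1-q\}<\beta$, the weight of $f(v+n)$ in $\tilde F(v)$ is $O(\beta^n)$. By (\ref{eq:growth}), both functions are finite and $\beta^v\tilde F(v)\to0$.

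\begin{theorem}\label{th:inf}
Let $L=\infty$, and let $f$ be as in Theorem~\ref{th:main}. The function
\[
I_\infty(b)=\delta\sum_{j=1}^{b}\beta^{j-1}\big[\tilde F(b+2)-F(j+1)\big]
\]
is nondecreasing, and it is optimal to store an arrival if and only if $I_\infty(b)\geq c$. For $f(v)=v$,
\begin{align*}
I_\infty(b)&=\frac{\delta}{\kappa}\left[b-\frac{(1-q)(1-\beta^b)}{\kappa}\right],\\
J_\infty&=\frac1\kappa-\frac{\beta^{\tau-1}\big[\delta(\tau-1+1/p)-\kappa c\big]}{1-(1-q)\beta^{\tau-1}},
\end{align*}
where $\tau=\min\{b\geq1:I_\infty(b)\geq c\}$.
\end{theorem}
\begin{proof}
Each summand of $I_\infty(b)$ is nonnegative and nondecreasing in $b$, so $I_\infty$ is nondecreasing. By Theorem~\ref{th:main}, it suffices to minimize the cost $J(\tau)$ of storing when $b\geq\tau$.

Under this policy, $b$ is a Markov chain. It resets to $1$ with probability $\kappa$ if $b<\tau$ and with probability $p$ if $b\geq\tau$, and otherwise it grows by one. With $D_\tau=1-(1-q)\beta^{\tau-1}$, its stationary distribution is
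\[
\mu_b=\frac{\kappa}{D_\tau}\begin{cases}\beta^{b-1},&b\leq\tau,\\ \beta^{\tau-1}(1-p)^{b-\tau},&b\geq\tau.\end{cases}
\]
The storage rate is therefore $\kappa\beta^{\tau-1}/D_\tau$.

After an ON slot, the age of the user is $1$ if there was an arrival and $b+1$ otherwise. Starting from age $u$, the mean penalty up to and including the next ON slot is $F(u)/q$. Thus the average penalty is $pF(1)+(1-p)\sum_b\mu_bF(b+1)$. It follows that $J(\tau)=pF(1)+\kappa N_\tau/D_\tau$, where
\begin{align*}
N_\tau={}&(1-p)\sum_{j=1}^{\tau-1}\beta^{j-1}F(j+1)\\
&+\beta^{\tau-1}\left[\frac{1-p}{p}\tilde F(\tau+1)+c\right].
\end{align*}
Using $\tilde F(u)=pF(u)+(1-p)\tilde F(u+1)$, we obtain
\begin{align*}
N_{\tau+1}-N_\tau&=\beta^{\tau-1}\big[\delta\tilde F(\tau+2)-\kappa c\big],\\
D_{\tau+1}-D_\tau&=\kappa(1-q)\beta^{\tau-1}.
\end{align*}
Substituting, $(N_{\tau+1}-N_\tau)D_{\tau+1}-N_{\tau+1}(D_{\tau+1}-D_\tau)$ equals $\kappa\beta^{\tau-1}(I_\infty(\tau)-c)$. Hence
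\[
J(\tau+1)-J(\tau)=\frac{\kappa^2\beta^{\tau-1}}{D_\tau D_{\tau+1}}\big(I_\infty(\tau)-c\big).
\]
Also, $J(\tau)$ tends to the cost of never storing, because $\beta^\tau\tilde F(\tau+1)\to0$. So the first $\tau$ with $I_\infty(\tau)\geq c$ is optimal, and never storing is optimal if there is no such $\tau$. For $f(v)=v$, insert $F(v)=v+(1-q)/q$ and $\tilde F(v)=F(v)+(1-p)/p$, and sum the series.
\end{proof}

\begin{theorem}\label{th:one}
Let $L=1$ and $f(v)=v$. It is optimal to store an arrival if and only if $I_1(v)\geq c$, where $I_1$ is the increasing function
\[
I_1(v)=\frac{\delta}{p}\left[v-\frac{\delta}{1+\delta}\left(1+\frac{1-\beta^{v-1}}{\kappa}\right)\right].
\]
\end{theorem}
\begin{proof}
Consider the policy which stores when $v\geq\tau$. Let $h(v)$ be its expected cost from $(v,v)$ through the first direct delivery. By the renewal reward theorem, its average cost is $J(\tau)=\kappa h(1)$. The corresponding cost from $(v,b)$ is $h(v)$ if $b\geq2$, and $h(v)-\gamma[h(v+1)-h(2)]$ if $b=1$. Since $\alpha\gamma=\kappa\delta$,
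\[
h(v)=v+\beta h(v+1)+\mathbf 1_{v\geq\tau}\big[pc-\kappa\delta(h(v+2)-h(2))\big].
\]
For $e(v)=v/\kappa+\beta/\kappa^2-h(v)$, this becomes
\begin{align}
e(v)={}&\beta e(v+1)\nonumber\\
&+\mathbf 1_{v\geq\tau}\big[\delta v-pc-\kappa\delta(e(v+2)-e(2))\big].\label{eq:e}
\end{align}

Let $\tau\geq2$. For $v\geq\tau$, the comparison in the proof of Lemma~\ref{lem:copy} shows that $h(v+1)-h(v)$ is the mean of $\sigma+1$ when $b=2$ initially and every arrival is stored. So $e$ is affine on $v\geq\tau$, and (\ref{eq:e}) gives its slope as $\nu=\delta/(\kappa(1+\delta))$. Moreover, $e(v)=\beta^{\tau-v}e(\tau)$ for $v\leq\tau$. Solving (\ref{eq:e}) at $v=\tau$, with $B_\tau=1+\delta-\delta\beta^{\tau-2}$, yields
\begin{align}\label{eq:J1}
J(\tau)=\frac1\kappa-\frac{\beta^{\tau-1}}{B_\tau}\big[\delta\tau+(\beta-2\kappa\delta)\nu-pc\big].
\end{align}
Since $B_{\tau+1}-\beta B_\tau=\kappa(1+\delta)$,
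\[
J(\tau+1)-J(\tau)=\frac{p\kappa(1+\delta)\beta^{\tau-1}}{B_\tau B_{\tau+1}}\big(I_1(\tau)-c\big).
\]
Changing the threshold from $2$ to $1$ leaves $e(v)$ unchanged for $v\geq2$, and adds $\delta-pc-\kappa\delta\nu$ to $e(1)$. Thus $J(2)-J(1)=p\kappa(I_1(1)-c)$. Finally, the increments of $I_1$ are at least $\delta/(p(1+\delta))$, and $J(\tau)$ tends to $1/\kappa$, the cost of never storing. The result now follows from Theorem~\ref{th:main}.
\end{proof}

Expression (\ref{eq:J1}) differs from the cost given in \cite{BUE}, whose limit as $\tau\to\infty$ is $(1+\kappa+\kappa^2)/(2\kappa^2)$. The limit must be $1/\kappa$, because the age is geometric without storage. Also, the threshold $1$, which is excluded in \cite{BUE}, is the only optimal threshold when $c<I_1(1)$.

For $L\in\{1,\infty\}$, the optimal thresholds above are nondecreasing in $c$, and they move past $\tau$ at the price $I_L(\tau)$. These prices are Whittle indices \cite{Whittle}, and $I_1$ is the index for the shared buffer problem which motivates \cite{BUE}. We do not prove indexability for $1<L<\infty$. For these lifetimes and linear age, the next lemma reduces the problem to a finite one.

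\begin{lemma}\label{lem:finite}
If $L<\infty$ and $f(v)=v$, then $\Delta(v,1)\geq\delta^Lv$. Hence $\tau_1\leq\lceil c/\delta^L\rceil$.
\end{lemma}
\begin{proof}
Put $W(u,b)=H(u,b+1)-H(u,b)$. Subtract two instances of (\ref{eq:bell}), and drop terms which are nonnegative by Lemma~\ref{lem:mono}. This gives $W(u,b)\geq\delta W(u+1,b+1)$ for $b<L$, and
\[
W(u,L)\geq\gamma\big[H(u+1,L+1)-H(L+1,L+1)\big].
\]
Since $\PP(\sigma\geq n)\geq(1-q)^n$, Lemma~\ref{lem:copy} shows that the bracket is at least $(u-L)/q$. Thus $W(v+1,1)\geq\delta^{L-1}\gamma v/q$. Multiplying by $1-q$ gives the claim.
\end{proof}

Let $K=\max\{L+1,\lceil c/\delta^L\rceil\}$. Every arrival is stored at ages $v\geq K$, so the bounds of Lemma~\ref{lem:copy} agree there. Hence
\begin{align}\label{eq:boundary}
H(K+1,b)=H(K,b)+m_b,\qquad b\leq L+1,
\end{align}
where $m_b$, the mean of $\sigma+1$ when every arrival is stored, solves
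\begin{align}
m_b&=1+\alpha m_1+\delta m_{b+1},\qquad b\leq L,\nonumber\\
m_{L+1}&=1+\alpha m_1+(1-p)m_{L+1}.\label{eq:m}
\end{align}
With (\ref{eq:boundary}), and with $b$ capped at $L+1$, equation (\ref{eq:bell}) for $v\leq K$ is the Bellman equation of a finite problem with discount factor $\beta$. Policy iteration solves it exactly in finitely many steps \cite[Sec.~6.4]{Puterman}. This gives Algorithm~\ref{alg}. It has no truncation error, although $K$ grows exponentially with $L$.

\begin{algorithm}[t]
\caption{Optimal thresholds for $f(v)=v$}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs}: $p$, $q$, $c$, $L$
\If{$L\in\{1,\infty\}$}
\State \textbf{Return} $\min\{\tau\geq1:I_L(\tau)\geq c\}$
\Else
\State $K\gets\max\{L+1,\lceil c/\delta^L\rceil\}$
\State Solve (\ref{eq:m}) for $m_1,\ldots,m_{L+1}$
\State Solve (\ref{eq:bell}) and (\ref{eq:boundary}) on $v\leq K$ by policy iteration
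\State \textbf{Return} $\tau_1,\ldots,\tau_L$ from (\ref{eq:Delta}) and (\ref{eq:tau})
\EndIf
\end{algorithmic}
\end{algorithm}

Finally, we describe how the optimal cost depends on the parameters. Let $\theta=1-(1-q)^{L+1}$, with $\theta=1$ for $L=\infty$.

\begin{theorem}\label{th:order}
For $f(v)=v$ and all $p,q,c,L$, we have $\Lambda/4\leq J_L\leq2\Lambda$, where
\[
\Lambda=\min\left\{\frac1{pq},\ \frac1q+\frac1{p\theta}+\sqrt{\frac c\theta}\right\}.
\]
\end{theorem}
\begin{proof}
Under a stationary policy, the system regenerates at direct deliveries. So the storage rate $w$ and the rate $r$ of receptions of newer packets exist. A gap of $\ell$ slots between receptions contributes at least $\ell^2/2$ to the total age. By the Cauchy--Schwarz inequality, the average age is at least $1/(2r)$; this bound is standard \cite{KM}. The average age is also at least $1/q$, the mean time since the last ON slot.

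An unstored packet is delivered with probability $q$, and a stored one with probability at most $\theta$. Hence $r\leq(p-w)q+w\theta$, which gives $r\leq p\theta$ and $r\leq\kappa+w\theta$. Considering $w\theta\leq\kappa$ and $w\theta>\kappa$ separately, the cost is at least
\begin{align}\label{eq:lb}
\frac1{2(\kappa+w\theta)}+cw\geq\min\left\{\frac1{4\kappa},\sqrt{\frac c\theta}\right\}.
\end{align}
So either $J_L\geq1/(4\kappa)$, or $J_L$ is at least each of $1/q$, $1/(2p\theta)$ and $\sqrt{c/\theta}$. In both cases, $\Lambda\leq4J_L$.

For the upper bound, never storing costs $1/\kappa$. As a second policy, we thin the arrivals at random, as \cite{SV} does for transmissions. Fix $w\in(0,p]$ and store each arrival independently with probability $w/p$. Slots with a store, which we call \emph{marked}, are then i.i.d.\ with probability $w$. Extend the marks and the channel states to all integer times.

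Fix $t$, and let $u_1>u_2>\cdots$ be the ON slots before $t$. Call the block $\{u_{i+1}+1,\ldots,u_i\}$ \emph{good} if it has a marked slot $s\geq u_i-L$. In that case the user has a packet at least as fresh as $s$ after slot $u_i$, so $v(t)\leq t-u_{i+1}$. (If $s\leq0$, use $v(t)\leq t$.) The blocks are i.i.d., have mean length $1/q$, and are good with probability
\[
\rho=\sum_{j=0}^Lw(1-w)^j(1-q)^j.
\]
Wald's identity gives $\E v(t)\leq1/q+1/(q\rho)$. With $M=\sum_{j=0}^L(1-q)^j=\theta/q$, we have
\[
M-\frac\rho w=\sum_{0\leq i<j\leq L}w(1-w)^i(1-q)^j\leq\rho M,
\]
so $1/\rho\leq1+1/(wM)$. The cost is therefore at most $2/q+1/(w\theta)+cw$. For $w=\min\{p,(c\theta)^{-1/2}\}$, this is at most $2/q+1/(p\theta)+2\sqrt{c/\theta}$. The better of the two policies costs at most $2\Lambda$.
\end{proof}

We close with two consequences for linear age. First, $L\geq1/q$ gives $\theta>1/2$, so such a lifetime is within an absolute constant factor of permanent storage. A lifetime of one slot is not. For $p=q=\epsilon$ and $c=\epsilon^{-2}$, Theorem~\ref{th:order} gives $J_1\geq1/(8\epsilon^2)$, whereas $J_L\leq9/\epsilon$ for all $L\geq1/\epsilon$.

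Second, the age of the buffer cannot be ignored. Let $L=\infty$, and consider any policy which stores exactly when $v$ is at least a fixed threshold. Let $x$ be the fraction of slots with $b<v$. In each such slot $v$ is above the threshold, because a store has occurred since the last ON slot. Thus $w\geq px$ and $r=\kappa+\gamma x\leq\kappa+wq/p$. As in (\ref{eq:lb}), the cost is at least $\min\{1/(4\kappa),\sqrt{cp/q}\}$. For $p=\epsilon$, $q=\epsilon^3$ and $c=\epsilon^{-6}$, this equals $\epsilon^{-4}/4$, whereas $J_\infty\leq6\epsilon^{-3}$. Every threshold on the age of the user is then worse than the policy of Theorem~\ref{th:inf} by a factor of at least $1/(24\epsilon)$.

\end{document}
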